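# Non-Parametric Identification of Causal Graphs from Point Masses in Mixed Data and Application under Hidden Confounding and Selection

Claude

*Autonomous unpublished manuscript*

## Overview

Huegle, Hagedorn, and Schlosser [10] develop a nearest-neighbor conditional independence (CI) test for mixed data. Their setting includes *mixture variables*, which have both point masses and a density. They use the test to estimate the Markov equivalence class of a causal DAG, and they name hidden confounders as a limitation.

This paper shows that the point masses determine much more than that class. A child that responds continuously to $X_j$ cannot tell an atom $a$ from a value next to $a$. The parents of $X_j$, however, affect the odds between these two events. Caetano [2] used this asymmetry to test the exogeneity of one regressor. We develop it into an identification theory for entire graphs with non-parametric mechanisms.

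- **Hidden confounding (Thms. 2 and 3, the main result).** Each causal structure $G$ has an explicit projection $G^*$ with directed and bidirected edges. For generic mechanisms, one observational distribution identifies the skeleton of $G^*$ and every edge mark at a mixture variable. If all variables are mixture variables, no edge remains unoriented, and two structures imply the same equality constraints if and only if their projections agree.
- **Selection (Thm. 1).** Generically, the parents of an unconfounded mixture variable are determined even under unknown continuous selection on all variables.
- **Experiments (Thm. 4).** Without hidden variables, each mixture variable refines the Markov equivalence class exactly as an intervention on it would.
- **Finite samples (Thm. 5).** A kNN procedure recovers a sparse DAG on $N$ mixture variables from $O(\log N)$ samples, also under selection.

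Section A states the assumptions and relates them to earlier work. Section B proves the identifiability results. Section C treats causal discovery from samples, and Section D lists the limitations.

## A Mixture Variables: Assumptions and Earlier Work

In this section, we fix the model and explain what each assumption requires.

Let $V=\{1,\dots,N\}$, and let each $X_j$ take values in $[0,1]$. A variable is *discrete* (finitely many values, at least two), *continuous*, or a *mixture variable* with a density on $[0,1]$ and a finite non-empty set $A_j$ of atoms. Let $M\subseteq V$ be the set of mixture variables.

For $j\in M$, the state space $\mathcal X_j$ is $[0,1]$ together with an isolated point $a^\bullet$ for each $a\in A_j$. An observation equal to $a$ is recorded as $a^\bullet$. For other variables, $\mathcal X_j$ is the set of values. The reference probability $\nu_j$ is uniform for discrete and continuous variables. For $j\in M$, it is the average of Lebesgue measure and the uniform law on the isolated points.

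A continuous density $p$ on $\mathcal X=\prod_j\mathcal X_j$ is determined at every point by its distribution. Thus $p(a^\bullet,\cdot)$ is the density at the atom, and $p(a,\cdot)$ is the limit of the density next to it.

**Definition 1 (Seamless Functions).** *A function on $\mathcal X$ is* seamless in $j$ *if replacing $x_j=a^\bullet$ by $x_j=a$ never changes its value. It is* free of $j$ *if it does not depend on $x_j$.*

A *causal structure* $G$ is a DAG on $V$ together with finitely many independent hidden variables. Each hidden variable is uniform on $[0,1]$ and has a set of observed children. We write $U_{(j)}$ for the hidden parents of $j$, and $i\leftrightarrow j$ if $i$ and $j$ share one.

**Assumptions 1.**

- *(A1) The density of $X$ is $p(x)=\mathbb E_U\prod_{j}\kappa_j(x_j\mid x_{pa(j)},U_{(j)})$. Each mechanism $\kappa_j$ is continuous in $x$, measurable in $U$, bounded between two positive constants, and satisfies $\int\kappa_j\,d\nu_j=1$.*
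- *(A2) Each $\kappa_j$ is seamless in its observed parents.*
- *(A3) The data have density $p^s\propto s\,p$, where $s$ is unknown, positive, continuous, and seamless in every variable.*

Selection is allowed in Thms. 1 and 5. Elsewhere $s=1$. Let $\Theta(G)$ be the convex set of mechanism tuples satisfying (A1) and (A2), with the supremum norm. Let $\mathcal M(G)$ be the set of resulting densities $p$.

**(A1):** No parametric form or additive noise is imposed. The hidden variables are exogenous and can encode confounders of any dimension.

**(A2):** Together with (A1), this says that each mechanism is continuous in the numerical values of its parents. It is natural when an atom arises from saturation or a non-negativity limit. It fails when the atom encodes a qualitatively different state. Section B.3 shows that such failures generically cause lost orientations but no false causal claims in Thm. 2. Some regularity is needed even for CI testing, cf. [1,14,16].

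**(A3):** Selection may involve all variables jointly, so it can destroy every CI relation.

**Genericity:** A property is *generic* if it holds on an open dense subset of $\Theta(G)$. An object is *identified* if one rule computes it from the distribution, for every admitted $G$ and generic mechanisms.

A *constraint* is a real-analytic function $\Phi$ on the open cone of positive functions in $C(\mathcal X)$. Every expression built from point evaluations, coordinate integrals, sums, products, and division by positive terms is a constraint. We say that $G$ *implies* $\Phi$ if $\Phi=0$ on $\mathcal M(G)$.

**Lemma 1 (Genericity).** *Finitely many constraints not implied by $G$ are generically all non-zero. If they are non-zero at $\theta'\in\Theta(G)$, they are non-zero at all but finitely many points of each segment in $\Theta(G)$ ending at $\theta'$.*

*Proof.* Along a segment, $p$ is a polynomial curve of positive functions. Each $\Phi(p)$ is therefore analytic on a neighborhood of the parameter interval. If it is non-zero at one end, it has finitely many zeros. Hence its non-vanishing set is dense, and this set is open by continuity. Finite intersections of open dense sets are open and dense. □

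**Earlier Work:** CI relations determine a causal structure only up to Markov equivalence, see [19] for the case with hidden variables. Nested Markov constraints refine this class [13,17], and they exhaust the equality constraints for discrete data [6]. Neither type of constraint separates $X\to Y$, $X\leftarrow Y$, and $X\leftrightarrow Y$. Finer classes are available from interventional data [9,11].

The closest precursors are the bunching tests of [2,3] and the work of Yu, Drton, and Shojaie [18]. The former concern one designated treatment and outcome. The latter identify DAGs from zero-inflated data using Gaussian hurdle conditionals with polynomial parameters, without hidden variables or selection. Their model permits violations of (A2), so neither model contains the other. Other parametric results for mixed types include [12].

## B Mixture Variables: Detailed Proofs of Identifiability

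In this section, we first construct a supply of distributions in $\mathcal M(G)$ (Section B.1). We then treat selection (Section B.2), hidden confounding (Section B.3), and completeness (Section B.4).

### B.1 Preliminaries: Kernels and Cluster Systems

A set $C\subseteq V$ is *connected* if the bidirected edges inside $C$ connect it. Its connected components are its *districts*. A *sink* of $C$ is a vertex of $C$ with no child in $C$. We write $pa(C)=\bigcup_{j\in C}pa(j)$.

Following Tian and Pearl [17], let $Q[C]=\mathbb E_U\prod_{j\in C}\kappa_j$. This is the density of $X_C$ under an intervention on all other variables. We have $Q[V]=p$ and $Q[\emptyset]=1$. The following facts are immediate from (A1) and (A2).

- (Q1) $Q[C]$ is free of the variables outside $C\cup pa(C)$ and seamless in those outside $C$.
- (Q2) $\int Q[C]\,d\nu_m=Q[C\setminus m]$ for each sink $m$ of $C$.
- (Q3) $Q[C]=Q[C']\,Q[C\setminus C']$ if $C'\subseteq C$ and no bidirected edge joins $C'$ to $C\setminus C'$.

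**Definition 2 (Cluster Systems).** *For $\emptyset\ne B\subseteq V$, a function $f\in C(\mathcal X)$ is $B$-admissible if*

- *(C1) $f=0$ unless $B$ is connected;*
- *(C2) $f$ is free of the variables outside $B\cup pa(B)$ and seamless in those outside $B$;*
- *(C3) $\int f\,d\nu_m=0$ for each sink $m$ of $B$.*

*A* cluster system *is a family $c=(c_B)$ of $B$-admissible functions. Its sum is*
$$Z(c)=\sum_{\mathcal B}\prod_{B\in\mathcal B}c_B,$$
*where $\mathcal B$ ranges over families of pairwise disjoint non-empty sets. The empty family contributes $1$.*

For bounded random variables $\delta_j$, the moment-cumulant formula gives
$$\mathbb E\prod_{j\in V}(1+\delta_j)=Z(c),\qquad c_B=\operatorname{cum}(\delta_j:j\in B).\tag{1}$$
A function has *finite rank* if it is a finite sum of products of continuous univariate functions. The next proof adapts the spanning-tree parity construction of Evans [7].

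**Lemma 2 (Realization).** *Let $c(t)=\sum_{\ell=1}^{\ell_0}t^\ell c^{(\ell)}$, where each $c^{(\ell)}$ is a cluster system for $G$ with entries of finite rank. Then $Z(c(t))\in\mathcal M(G)$ for all sufficiently small $|t|$.*

*Proof.* First, every $B$-admissible function of finite rank is a finite linear combination of products $\prod_{i\in B\cup pa(B)}f_i(x_i)$ of the following kind:

- for $i\notin B$, the factor $f_i$ is seamless;
- for $i\in B$, either $\int f_i\,d\nu_i=0$, or $f_i=1$ and $i$ is not a sink of $B$.

To see this, take any finite-rank representation. Integrate out the variables outside $B\cup pa(B)$. Replace $a^\bullet$ by $a$ in the other variables outside $B$, and center the factors of the sinks. By (C2) and (C3), these operations leave the function unchanged. Finally, split each remaining factor in $B$ into its mean and its centered part.

Next, we realize one such product, with coefficient $\gamma$ and $B$ connected, as a cumulant. Put
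$$\chi_i(x_i)=e^{\mathrm i\pi x_i}-\int e^{\mathrm i\pi x}\,d\nu_i(x),$$
where $a^\bullet$ is evaluated at $a$. This function is seamless and centered. It never vanishes, because the subtracted mean has modulus below one. Define
$$(\alpha_i,\beta_i)=\begin{cases}(f_i,\,1)&\text{if } i\in B\text{ and }f_i\text{ is centered},\\(\chi_i,\,1/\chi_i)&\text{if } i\in B\text{ and }f_i=1,\end{cases}$$
and let $\beta_i=f_i$ for $i\in pa(B)\setminus B$. Each $i$ with $\beta_i\neq1$ has a child in $B$. Choose one and call it $ch(i)$.

Take a bidirected spanning tree of $B$. Attach to each tree edge $e$ an independent uniform cube root of unity $\omega_e$, generated by a hidden parent shared by its endpoints. For $m\in B$, let
$$\zeta_m=\alpha_m(x_m)\prod_{i:\,ch(i)=m}\beta_i(x_i)\prod_{e\ni m}\omega_e^{\pm1},\qquad \delta_m=\varepsilon_m(\zeta_m+\overline{\zeta_m}).$$
The exponents at the two ends of an edge are opposite. The real numbers $\varepsilon_m$ have equal moduli and satisfy $2\prod_m\varepsilon_m=\gamma$. For $m\notin B$, let $\delta_m=0$.

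Expand $\mathbb E\prod_{m\in A}\delta_m$ for $\emptyset\neq A\subseteq B$. Label a vertex $1$, $-1$, or $0$ according to whether a term uses $\zeta_m$, $\overline{\zeta_m}$, or neither. Since $\mathbb E\omega_e^{\pm1}=\mathbb E\omega_e^{\pm2}=0$, a term survives only if the labels agree along every tree edge. Thus the moment vanishes for $A\ne B$. For $A=B$, it equals $\gamma\prod_if_i$, because $\prod_m\zeta_m=\prod_if_i$. Consequently the cumulant indexed by $B$ is $\gamma\prod_if_i$, and the cumulant indexed by any other set is zero.

Finally, apply this construction to each of the finitely many products in $c(t)$, with independent roots of unity. A uniform hidden variable can supply any finite number of these. Add the resulting functions $\delta_m$ and put $\kappa_m=1+\delta_m$.

These mechanisms use only the permitted parents, are seamless in them, and integrate to one. They tend to one uniformly as $t\to0$, so they are positive for small $|t|$. Cumulants add over independent vectors, so (1) gives $p=Z(c(t))$. □

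Below, $g_i(x_i)=x_i-\int x\,d\nu_i$, which is seamless. For $i\in M$, let $h_i=\mathbb 1\{x_i\text{ is an atom}\}-\frac12$, which is not seamless. For $i\notin M$, let $h_i=g_i$. All these functions are centered and non-constant.

### B.2 Proof of Theorem 1: Identification under Selection

We show that one density ratio removes the selection function. A similar cancellation underlies the use of odds ratios under outcome-dependent sampling, cf. [5].

**Theorem 1 (Atom Odds).** *Assume (A1)–(A3). Let $j\in M$ and $a\in A_j$, let $D$ be the district of $V$ containing $j$, and put*
$$r_j(x_{-j})=\frac{p^s(a^\bullet,x_{-j})}{p^s(a,x_{-j})}.$$

1. *The function $r_j$ does not depend on $s$. It is free of the variables outside $D\cup pa(D)$ and seamless in those outside $D$.*
2. *Generically, $r_j$ depends on every variable in $(D\cup pa(D))\setminus j$ and is not seamless in any mixture variable of $D\setminus j$.*

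*Hence, without hidden variables, $pa(j)$ is identified for each $j\in M$. With hidden variables and $M=V$, every district $D$ and the set $pa(D)\setminus D$ are identified.*

*Proof.* By (Q3), $p^s\propto s\,Q[D]\,Q[V\setminus D]$. The first and last factors are seamless in $j$, so
$$r_j=\frac{Q[D](a^\bullet,\cdot)}{Q[D](a,\cdot)}.\tag{2}$$
Part 1 follows from (Q1).

For part 2, Lemma 2 shows that, for small $t\neq0$,
$$p=1+t\prod_{i\in D}h_i\prod_{i\in pa(D)\setminus D}g_i\in\mathcal M(G).$$
Fix $i\ne j$ in $D\cup pa(D)$, and let $y$ be the value of its factor. Fix the coordinates other than $i$ and $j$ so that their factors have product $K\neq0$. Then
$$r_j=\frac{1+tKy/2}{1-tKy/2},$$
which is injective in $y$. So $r_j$ depends on $x_i$, and it is not seamless in $i$ if $i\in D\cap M$. Each of these properties is witnessed by a constraint of the form $r_j(x)-r_j(x')$. Lemma 1 completes the proof. □

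**Example (Clipping):** Genericity is unnecessary in a standard model. Let $X_j$ be $f_j(X_{pa(j)})+\epsilon_j$ clipped to $[0,1]$, where $f_j$ is continuous. Let the independent noise $\epsilon_j$ have a positive, strictly log-concave density $\varphi$. At the atom $0$, equation (2) gives
$$r_j\propto\int_0^\infty\frac{\varphi(-f_j-u)}{\varphi(-f_j)}\,du.$$
The integrand is strictly decreasing in $f_j$. Thus $r_j$ depends on exactly the same variables as $f_j$. In particular, every clipped linear Gaussian model reveals its DAG under any selection satisfying (A3).

### B.3 Proof of Theorem 2: Identification under Hidden Confounding

We show that, without selection, the structure inside the districts can also be recovered.

**Definition 3 (The Projection $G^*$).** *An $A$-block is a connected set that contains $A$ and has all its sinks in $A$. Let $\langle k\rangle$ be the union of all $\{k\}$-blocks. The graph $G^*$ has*

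- *$j\leftrightarrow k$ if a $\{j,k\}$-block exists;*
- *$j\to k$ if $j\notin\langle k\rangle$ and $j$ has a child in $\langle k\rangle$.*

The set $\langle k\rangle$ is itself a $\{k\}$-block, and its vertices are ancestors of $k$. Hence **every edge $j\to k$ of $G^*$ is a true ancestral relation in $G$**.

Each pair carries at most one edge of $G^*$. Indeed, if $j$ has a child in $\langle k\rangle$ and $B$ is a $\{j,k\}$-block, then $B\cup\langle k\rangle$ is a $\{k\}$-block, so $j\in\langle k\rangle$.

The graph $G^*$ is a variant of the maximal arid projection of Shpitser, Evans, and Richardson [15]. It has the same skeleton, but a vertex $j\in\langle k\rangle\setminus k$ gives $j\leftrightarrow k$ where their projection has $j\to k$. Every DAG equals its projection, as does every maximal arid graph. The instrumental graph $1\to2\to3$, $2\leftrightarrow3$ projects to $1\to2$, $1\to3$, $2\leftrightarrow3$.

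To recover $G^*$, we use operators defined without reference to a graph. Given $C'\subsetneq C\subseteq V$ and a total order $\prec$ on $C$, a *step* maps a positive function $q$ to
$$\prod_{m\in C'}\frac{\int q\;d\nu_{\{l\in C:\,l\succ m\}}}{\int q\;d\nu_{\{l\in C:\,l\succeq m\}}}.\tag{3}$$
A *$(j,k)$-reduction* is a composition of steps along a chain $V=C_0\supsetneq\dots\supsetneq C_\ell$ with $k\in C_\ell$ and $j\notin C_\ell$. Each step has its own order, subject to $j\prec k$ while $j$ is present. Consider two rules.

- (R1) Join $j$ and $k$, unless some $(j,k)$-reduction of $p$ is free of $j$ or some $(k,j)$-reduction of $p$ is free of $k$.
- (R2) If $j\in M$ is joined to $k$, put a tail at $j$ if some $(j,k)$-reduction of $p$ is seamless in $j$. Otherwise put an arrowhead at $j$.

Every conditional density $p(x_k\mid x_S)$ with $j\in S$ is a $(j,k)$-reduction. Thus (R1) extends the search for a separating set, and (R2) extends the comparison made in [2].

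Call $p\in\mathcal M(G)$ *faithful* if each $(j,k)$-reduction of $p$ is free of $j$, or seamless in $j$, only when the same holds throughout $\mathcal M(G)$. There are finitely many reductions. So the faithful densities are open in $\mathcal M(G)$, and faithfulness is generic by Lemma 1.

**Theorem 2 (Identification of Edge Marks).** *Assume (A1) and (A2), and let $p$ be faithful. Then (R1) and (R2) return the skeleton of $G^*$ and every edge mark of $G^*$ at a mixture variable. If $M=V$, they return $G^*$.*

*Proof.* First, suppose that $k$ is not an ancestor of $j$ and that no $\{j,k\}$-block exists. We construct a $(j,k)$-reduction that maps every $p\in\mathcal M(G)$ to $Q[\langle k\rangle]$.

Fix a topological order with $j\prec k$. For $q=Q[C]$, property (Q2) shows that the factor of $m$ in (3) is $Q[C_{\preceq m}]/Q[C_{\prec m}]$. Hence a step maps $Q[C]$ to $Q[C']$ in two cases.

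*Case 1: $C'$ is a union of districts of $C$.* By (Q3), the factor of $m\in C'$ equals $Q[C'_{\preceq m}]/Q[C'_{\prec m}]$, and the product telescopes.

*Case 2: $C'=C\setminus m$ for a sink $m\notin\{j,k\}$.* Move $m$ to the end of the order. The order remains topological on $C$, and the product again telescopes.

Starting from $V$, remove sinks other than $j$ and $k$, and districts containing neither, for as long as possible. The remaining set is not connected, since it would otherwise be a $\{j,k\}$-block. So $j$ and $k$ lie in different districts.

Keep the district of $k$. Then remove sinks other than $k$, and districts not containing $k$, until a $\{k\}$-block remains. No vertex of $\langle k\rangle$ is ever removed, because this set is connected and has no sink other than $k$. The final set is therefore $\langle k\rangle$.

If $j\to k$ in $G^*$, this construction applies, and $Q[\langle k\rangle]$ is seamless in $j$ by (Q1). If $j$ and $k$ are non-adjacent in $G^*$, name them so that $k$ is not an ancestor of $j$. The construction again applies. Now $j\notin\langle k\rangle\cup pa(\langle k\rangle)$, so $Q[\langle k\rangle]$ is free of $j$. Thus the rules find every missing edge and every tail.

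Second, we show that they find no others. Let $w=1+tf_j(x_j)f_k(x_k)>0$, with $f_j$ and $f_k$ centered. Apply a step of a $(j,k)$-reduction to $w$. The factor of $m\succ k$ is $w/w$, that of $k$ is $w/1$, and that of $m\prec k$ is $1/1$. Hence every $(j,k)$-reduction fixes $w$. By symmetry, so does every $(k,j)$-reduction.

Lemma 2 supplies such densities in $\mathcal M(G)$ for small $t\ne0$:

- if $j\to k$ in $G^*$, use the single cluster $c_{\langle k\rangle}=t\,g_jh_k$;
- if $j\leftrightarrow k$ in $G^*$, use the single cluster $c_B=t\,h_jh_k$, where $B$ is a $\{j,k\}$-block.

In both cases $w$ depends on both endpoints. It is not seamless in any mixture endpoint that carries an arrowhead. By faithfulness, (R1) keeps the edge and (R2) reports these arrowheads. □

Note that the rules tolerate failures of (A2). Drop that assumption on any set of edges. The enlarged model still contains the densities $w$. Moreover, neither Lemma 1 nor the construction for non-adjacent pairs uses seamlessness. So, generically in the enlarged model, the skeleton is correct and every reported tail is a true ancestral relation.

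### B.4 Proof of Theorem 3: Completeness

We show that $G^*$ determines all equality constraints, including those that no reduction expresses.

**Theorem 3 (Completeness).** *If $M=V$, the following are equivalent for causal structures $G$ and $H$:*

1. *$G^*=H^*$.*
2. *$G$ and $H$ imply the same constraints.*
3. *Some density in $\mathcal M(G)\cap\mathcal M(H)$ is faithful to both.*

*For arbitrary $M$, statement 1 implies statements 2 and 3.*

A *transfer* maps cluster systems for one graph to cluster systems for another and preserves $Z$. We require it to be built from sums, differences, products, and coordinate integrals of the entries, without constant terms.

Let $G^+$ be $G^*$ with the additional edges $j\to k$ for $j\in\langle k\rangle\setminus k$. Its directed edges are ancestral relations of $G$, so it is acyclic. In the next proof, blocks and the sets $\langle k\rangle$ always refer to $G$.

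**Lemma 3 (Transfer).** *There are transfers from $G$ to $G^+$, from $G^+$ to $G^*$, and from $G^*$ to $G$.*

*Proof.* *From $G$ to $G^+$.* Every edge of $G$ belongs to $G^+$. Adding edges weakens (C1)–(C3), so the identity is a transfer.

*From $G^+$ to $G^*$.* Delete the additional edges $j\to k$ one at a time, in decreasing topological order of $j$. Let $F$ and $F'$ be the graphs before and after one deletion. In $F$:

- (a) $j\leftrightarrow k$;
- (b) every parent of $j$ is a parent of $k$;
- (c) $i\leftrightarrow j$ with $i\ne k$ implies $i\leftrightarrow k$.

For (a), the set $\langle k\rangle$ is a $\{j,k\}$-block. For (b), the set $\langle j\rangle\cup\langle k\rangle$ is a $\{k\}$-block, so $\langle j\rangle\subseteq\langle k\rangle$. An $F$-parent $i$ of $j$ therefore has a $G$-child in $\langle k\rangle$. The edge $i\to k$ belongs to $G^+$ and has not been deleted, because $i$ precedes $j$. For (c), the union of an $\{i,j\}$-block and $\langle k\rangle$ is an $\{i,k\}$-block.

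We use the following product rule in both $F$ and $F'$. If $B\ni k$ and $B'\ni j$ are disjoint, then a $B$-admissible function times a $B'$-admissible function is $(B\cup B')$-admissible. Here (C1) follows from (a), and (C2) is immediate. For (C3), a sink of the union is a sink of its own part and is not a parent of the other part.

Let $c$ be a cluster system for $F$. For $L\supseteq\{j,k\}$, put
$$T_L=c_L+c_{L\setminus j}+\sum_{\substack{B\sqcup B'=L\\k\in B,\ j\in B'}}c_Bc_{B'}.$$
This function is $L$-admissible for $F$, by the product rule, by (a), and because $j$ is not an $F$-sink of $L$.

In a disjoint family covering $k$, the vertex $j$ lies in the same set as $k$, is uncovered, or lies in another set. These cases correspond to the three terms of $T_L$. Therefore
$$Z(c)=Z_{V\setminus k}+\sum_{L\supseteq\{j,k\}}T_L\,Z_{V\setminus L},\tag{4}$$
where $Z_W$ is the sum over disjoint families inside $W$. Define $c'_B=c_B$ for $k\notin B$. For $L\supseteq\{j,k\}$, define
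$$c'_{L\setminus j}=\int T_L\,d\nu_j,\qquad c'_L=T_L-\int T_L\,d\nu_j-\sum_{\substack{B\sqcup B'=L\\k\in B,\ j\in B'}}c'_Bc_{B'}.$$
Every $T_L$ is unchanged, so (4) gives $Z(c')=Z(c)$. It remains to check admissibility for $F'$.

- For $k\notin B$, the conditions are the same in both graphs.
- Consider $c'_{L\setminus j}$, which is free of $j$. If $L$ is connected, so is $L\setminus j$, by (c). This gives (C1). By (b), every parent of $L$ outside $L$ is a parent of $L\setminus j$, which gives (C2). Also by (b), every sink of $L\setminus j$ is an $F$-sink of $L$, which gives (C3).
- Consider $c'_L$. Conditions (C1) and (C2) for $L$ are the same in both graphs, and the only possible new sink is $j$. So $T_L-\int T_L\,d\nu_j$ is $L$-admissible for $F'$. The remaining terms are covered by the product rule.

*From $G^*$ to $G$.* We regroup overlapping sets, as is customary in cluster expansions. For $B$ connected in $G^*$, let $\overline B$ be the union of all $\langle k\rangle$ and all $\{j,k\}$-blocks with $j,k\in B$. Then $\overline B\supseteq B$ is connected in $G$. Each vertex of $\overline B\setminus B$ has a $G$-child in $\overline B$, and so does each $G^*$-parent of $B$.

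Call a non-empty disjoint family of $G^*$-connected sets *linked* if the sets $\overline B$ have a connected intersection graph. Put
$$c'_L=\sum_{\substack{\mathcal B\text{ linked}\\ \bigcup_{B\in\mathcal B}\overline B=L}}\ \prod_{B\in\mathcal B}c_B .$$
Each disjoint family of $G^*$-connected sets splits uniquely into linked families whose sets $L$ are disjoint. Conversely, linked families with disjoint sets $L$ combine into a disjoint family. Hence $Z(c')=Z(c)$.

Conditions (C1) and (C2) for $G$ follow from the stated properties of $\overline B$. For (C3), let $m$ be a $G$-sink of $L$, and fix a family in the sum. By the same properties, $m$ belongs to exactly one member $B$ and is not a $G^*$-parent of any member. So $\int c_B\,d\nu_m=0$, and all other factors are free of $m$. □

*Proof of Theorem 3.* We first prove the following claim: if there is a transfer from $G$ to $H$, then $G$ implies every constraint $\Phi$ implied by $H$.

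Call a mechanism tuple *simple* if each $\kappa_j$, as a function of $U$, takes finitely many values, all of finite rank. Simple tuples yield a dense subset of $\mathcal M(G)$. Indeed, the positive normalized kernels that are seamless in the parents form a separable space. By the Stone–Weierstrass theorem, those of finite rank are dense in it; normalization is restored by subtracting $\int\kappa_j\,d\nu_j-1$. Round each $\kappa_j$ to a countable dense set of such kernels. Then keep finitely many values and use the kernel $1$ on the remaining event of small probability. This changes $p$ uniformly by an arbitrarily small amount.

Fix a simple tuple, put $\delta_j=\kappa_j-1$, and let $c_B$ be the cumulants in (1). They have finite rank and form a cluster system for $G$. Condition (C1) holds because a joint cumulant vanishes when its arguments split into two independent groups. Condition (C2) is inherited from the mechanisms. Condition (C3) follows from multilinearity, since for a sink $m$ of $B$ only the argument $\delta_m$ depends on $x_m$.

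For $t\in[0,1]$, the mechanisms $1+t\delta_j$ give a density $p_t\in\mathcal M(G)$ with cumulants $t^{|B|}c_B$. The transfer writes $p_t=Z(c'(t))$, where $c'(t)$ is a cluster system for $H$. It is a polynomial in $t$ with finite-rank coefficients and no constant term. Since (C1)–(C3) are linear, each coefficient is a cluster system. Lemma 2 now gives
$$p_t\in\mathcal M(G)\cap\mathcal M(H)\quad\text{for all small }t\geq0.\tag{5}$$
Thus $\Phi(p_t)=0$ for small $t$, and analyticity gives $\Phi(p_1)=0$. Density and continuity prove the claim.

If $G^*=H^*$, Lemma 3 gives transfers in both directions, so statement 2 holds. For statement 3, choose the simple tuple so that $p_1$ is faithful to $G$. This is possible because the faithful densities form a non-empty open subset of $\mathcal M(G)$. By Lemma 1, $p_t$ is faithful to $G$ for all but finitely many $t$. By (5) and statement 2, any such small $t$ gives a density faithful to both structures.

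Conversely, let $M=V$. Statement 3 implies statement 1 by Thm. 2. Under statement 2, the rules give the same output on faithful densities of $G$ and of $H$, so Thm. 2 again yields statement 1. □

Completeness also yields causal effects without knowledge of the graph. An *effect* is a marginal of an interventional density $Q[V\setminus I]$. It is *computable in $H$* if each of its values is one fixed analytic function of $p$ for all mechanisms on $H$. The formulas of the usual identification calculus have this form.

**Corollary 1 (Effects without a Known Graph).** *Let $M=V$ and let $p$ be faithful to $G$. Suppose an effect is computable in every $H$ with $H^*=G^*$. Then all causal models that generate $p$ faithfully assign it the same value. For every $k$, this applies to the law of $X_k$ under an intervention on its parents in $G^*$.*

*Proof.* Give $G^*$ one hidden variable per bidirected edge, and give $G^+$ the hidden variables of both $G$ and $G^*$. By Lemma 3 and the claim above, these three structures imply the same constraints. So $(G^+)^*=G^*$ by Thm. 3, and the effect has a formula $\Phi$ in $G^+$. This formula is valid for all mechanisms on $G$ and on $G^*$.

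If $p$ is also faithful to $H$, then $H^*=G^*$. In the same way we obtain a formula $\Psi$ valid on $H$ and on $G^*$. Now $G^*$ implies $\Phi-\Psi$, hence so does $G$. Therefore $\Phi(p)=\Psi(p)$.

For the last assertion, work in any such $H$, where $I=pa(\langle k\rangle)\setminus\langle k\rangle$. By (Q2), the effect equals $\int Q[\langle k\rangle]\,d\nu_{\langle k\rangle\setminus k}$. Removing sinks and districts as in the proof of Thm. 2 computes $Q[\langle k\rangle]$ analytically from $p$. □

## C kNN-based Causal Discovery from Point Masses

In this section, we describe the target when there are no hidden variables (Section C.1) and estimate parent sets by nearest neighbors (Section C.2). We then return to hidden variables (Section C.3).

### C.1 Proof of Theorem 4: Mixture Variables as Experiments

**Theorem 4 (Equivalence without Hidden Variables).** *Two DAGs satisfy $\mathcal M(G)=\mathcal M(H)$ if and only if they are Markov equivalent and $pa_G(j)=pa_H(j)$ for all $j\in M$. This equivalence class is identified.*

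*Proof.* By Thm. 2, the implied constraints determine the skeleton and the parents of each $j\in M$. Consider an unshielded triple $i-k-l$. If it is not a collider, then $X_i\perp\!\!\!\perp X_l\mid X_S$ is implied for some $S\ni k$. If it is a collider, then $1+t\,g_ig_kg_l\in\mathcal M(G)$ violates every such relation. So the implied constraints also determine the unshielded colliders. This proves necessity, and identification follows from Lemma 1.

For sufficiency, we use Chickering's theorem [4]. It connects Markov equivalent DAGs by reversing, one at a time, only the edges on which they differ. Each edge $i\to k$ is covered when reversed, i.e., $pa(k)=pa(i)\cup\{i\}$. Here no such edge has an endpoint in $M$. Replace its two mechanisms by
$$\kappa'_k=\int\kappa_i\kappa_k\,d\nu_i,\qquad\kappa'_i=\kappa_i\kappa_k/\kappa'_k.$$
They have the same product, satisfy (A1), and are seamless in the common parents. Seamlessness in $k\notin M$ is automatic. Hence each reversal preserves the model. □

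This is the interventional equivalence class of Hauser and Bühlmann [9] for observational data plus one separate intervention on each $j\in M$.

For illustration, the manufacturing DAG of [10] contains the chain $Q_{con}\to R_{con}\to S_{con}$, which CI relations leave unoriented. Under the present assumptions, an atom in $R_{con}$ suffices to identify that entire DAG.

### C.2 Proof of Theorem 5: Finite-Sample Recovery

Assume that there are no hidden variables, and allow selection. For each $j\in M$, fix an atom $a$. Let $P^\bullet$ and $P^\circ$ be the laws of $X_{-j}$ with densities proportional to $p^s(a^\bullet,\cdot)$ and $p^s(a,\cdot)$. Put
$$\eta_j=\frac{dP^\bullet}{d(P^\bullet+P^\circ)}.$$
This is an increasing function of $r_j$. By Thm. 1, it depends only on the values of the parents of $j$. We quantify the problem by constants $d,\Lambda\ge1$ and $\rho,\Delta\in(0,1]$, with $d$ an integer.

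**(A4):** For each $j\in M$:

- $|pa(j)|\le d$;
- $\eta_j$ is $\Lambda$-Lipschitz in the maximum norm, and $\log p^s$ is $\Lambda$-Lipschitz in $x_j\in[0,1]$;
- $X_j=a^\bullet$ has probability at least $\rho$, and the non-atomic values within distance $u\le 1$ of $a$ have probability at least $\rho u$;
- $\mathbb E_{P^\bullet}\operatorname{Var}_{P^\bullet}(\eta_j\mid X_S)\ge\Delta$ for all $S\subseteq V\setminus j$ with $|S|\le d$ and $S\not\supseteq pa(j)$.

The last condition holds for some $\Delta>0$ whenever $r_j$ depends on every parent.

**Algorithm 1 (`atomkNN`).** For each $j\in M$:

1. Let pool 1 contain the first $2n_0$ observations at the atom. Let pool 0 contain the $2n_0$ non-atomic observations nearest to $a$ in coordinate $j$, kept in sample order.
2. Toss fair coins $Y_1,\dots,Y_{2n_0}$. Pair each $Y_i$ with the next unused observation from pool $Y_i$.
3. For each $S\subseteq V\setminus j$ with $|S|\le d$, fit a $k_{NN}$-nearest-neighbor regression of $Y$ on $X_S$ to the first $n_0$ pairs. Use the maximum norm and break ties by index. Compute its mean squared error $\hat E(S)$ on the other pairs.
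4. Return a smallest $S$ with $\hat E(S)\le\min_{S'}\hat E(S')+\Delta/5$.

**Theorem 5 (Finite-Sample Recovery).** *Assume (A1)–(A4) and no hidden variables. For $\delta\in(0,1)$, put*
$$b=\frac{\sqrt\Delta}{20},\quad \sigma=\frac b\Lambda,\quad J=\lceil1/\sigma\rceil^d,\quad\lambda=\log\frac{8JN^{d+1}}\delta,\quad k_{NN}=\Big\lceil\frac\lambda{b^2}\Big\rceil,\quad n_0=\Big\lceil\frac{2k_{NN}J}{b^2}\Big\rceil.$$
*Given $n\ge8n_0/(\rho\sigma)$ i.i.d. samples from $p^s$, Algorithm 1 returns $pa(j)$ for all $j\in M$ with probability at least $1-\delta$. For fixed $d,\Lambda,\rho,\Delta$, this sample size is $O(\log(N/\delta))$.*

*Proof.* Fix $j$. The number of observations at the atom is binomial with mean at least $8n_0$. So is the number of non-atomic observations within distance $\sigma$ of $a$. By Chernoff's bound, both exceed $4n_0$ except with probability $2e^{-n_0}\le2e^{-\lambda}$.

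On this event, condition on the indices in both pools and on the distance $\tau\le\sigma$ of the $(2n_0+1)$-th nearest non-atomic observation. The pools are then independent i.i.d. samples from $P^\bullet$ and $P^\tau$. Here $P^\tau$ is the law of $X_{-j}$ given a non-atomic value of $X_j$ within distance $\tau$ of $a$.

The labeled pairs are thus i.i.d., with covariate law $\mu=(P^\bullet+P^\tau)/2$ and regression function $\eta^\tau=dP^\bullet/d(P^\bullet+P^\tau)$. By (A4), $dP^\tau/dP^\circ\in[e^{-2b},e^{2b}]$. The logistic function is $\frac14$-Lipschitz, so
$$|\eta^\tau-\eta_j|\le b/2.\tag{6}$$
Any predictor $f$ has risk $E_0+\|f-\eta^\tau\|^2$, where $E_0$ is the Bayes risk and the norm is that of $L^2(\mu)$.

*Case 1: $S\not\supseteq pa(j)$.* Since $\mu\ge P^\bullet/2$, every function $f$ of $X_S$ satisfies $\|f-\eta_j\|^2\ge\Delta/2$. By (6), its excess risk is at least $(\sqrt{\Delta/2}-b/2)^2\ge0.4\Delta$.

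*Case 2: $S=pa(j)$.* We use the usual decomposition of the kNN error into noise and bias, cf. [8]. Given the training covariates, the noise $\xi(x)$ is an average of $k_{NN}$ independent centered variables, each of range one. Hoeffding's inequality gives $\mathbb Ee^{k_{NN}\xi(x)^2}\le3$. By Jensen's and Markov's inequalities, $\|\xi\|\le b$ except with probability $3e^{-\lambda}$.

For the bias, partition $[0,1]^S$ into at most $J$ cubes of side at most $\sigma$. Every cube of mass at least $2k_{NN}/n_0$ contains $k_{NN}$ training points, except with total probability $Je^{-k_{NN}/4}\le Je^{-\lambda}$. On these cubes the bias is at most $\Lambda\sigma+b=2b$, by (A4) and (6). The other cubes have total mass at most $2k_{NN}J/n_0\le b^2$, and the bias there is at most one. The total error norm is therefore at most $4b$, so the excess risk is at most $0.04\Delta$.

Finally, there are at most $N^d$ candidate sets. By Hoeffding's inequality, all validation errors are within $0.04\Delta$ of the corresponding risks, except with probability $2N^de^{-2n_0\Delta^2/625}\le2N^de^{-\lambda}$. Then
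$$E_0-0.04\Delta\le\min_S\hat E(S)\le\hat E(pa(j))\le E_0+0.08\Delta,$$
whereas $\hat E(S)\ge E_0+0.36\Delta$ in Case 1. So step 4 accepts $pa(j)$ and accepts only its supersets. It therefore returns $pa(j)$.

The failure probability is at most $(5+J+2N^d)e^{-\lambda}\le\delta/N$. A union bound over $j$ completes the proof. □

**Computational Complexity:** With naive neighbor searches, Algorithm 1 takes $O(Nn\log n+dN^{d+1}n_0^2)$ operations. It needs neither permutations nor a search over graphs, and the variables can be processed in parallel.

### C.3 Consistent Causal Discovery under Hidden Confounding

**Corollary 2 (Consistency).** *There is an estimator with the following property. Whenever $p$ is faithful and Hölder continuous, with any unknown exponent and constant, it almost surely returns the output described in Thm. 2 for all large $n$.*

*Proof.* Form a histogram $\hat p$ with $\lceil n^{1/(4N)}\rceil$ equal cells on each interval and one cell per isolated point. Each product cell has reference mass of order at least $n^{-1/4}$. By Hoeffding's inequality and the Borel–Cantelli lemma, all cell frequencies are eventually within $n^{-1/3}$ of their means. With Hölder continuity, this gives $\|\hat p-p\|_\infty=O(n^{-\gamma})$ almost surely, for some $\gamma>0$.

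Each reduction is Lipschitz in the supremum norm on bounded measurable functions near $p$. Apply (R1) and (R2) to $\hat p$, treating an identity as true if its largest violation is at most $1/\log n$. True identities have violation $O(n^{-\gamma})$. The violations of false identities converge to positive limits. Hence all of the finitely many decisions are eventually correct. □

## D Summary and Limitations

**Summary:** Point masses carry causal information that CI tests do not use. For mixture variables with generic continuous mechanisms, one observational distribution determines the fully oriented graph $G^*$ under arbitrary hidden confounding. This graph classifies causal structures exactly up to their equality constraints. Without hidden variables, the DAG itself is identified, even under unknown continuous selection, and nearest-neighbor regression recovers it.

**Limitations:** The atom must belong to the variable that acts on its children. Censoring by a measuring device after the causal process has run is not covered. We assume bounded ranges, positive densities, and acyclicity.

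Theorem 3 concerns equality constraints, so inequality constraints may still exclude some equivalent structures for particular distributions. A bidirected edge of $G^*$ does not rule out an additional direct effect. When confounding and selection occur together, we prove only the identification stated in Thm. 1.

The search in (R1) and (R2) is exhaustive, and the estimator of Cor. 2 establishes consistency only. The bound in Thm. 5 is exponential in the in-degree, and its tuning uses the constants of (A4). We report no empirical evaluation.

## References

1. Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M.: Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946 (2026)
2. Caetano, C.: A test of exogeneity without instrumental variables in models with bunching. Econometrica **83**(4), 1581–1600 (2015)
3. Caetano, C., Caetano, G., Fe, H., Nielsen, E.: A dummy test of identification in models with bunching. Finance and Economics Discussion Series 2021-068, Federal Reserve Board (2021)
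4. Chickering, D.M.: A transformational characterization of equivalent Bayesian network structures. In: Uncertainty in Artificial Intelligence. pp. 87–98 (1995)
5. Didelez, V., Kreiner, S., Keiding, N.: Graphical models for inference under outcome-dependent sampling. Statistical Science **25**(3), 368–387 (2010)
6. Evans, R.J.: Margins of discrete Bayesian networks. The Annals of Statistics **46**(6A), 2623–2656 (2018)
7. Evans, R.J.: Dependency in DAG models with hidden variables. arXiv:2106.07523 (2021)
8. Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. Springer (2002)
9. Hauser, A., Bühlmann, P.: Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. Journal of Machine Learning Research **13**, 2409–2464 (2012)
10. Huegle, J., Hagedorn, C., Schlosser, R.: A kNN-based non-parametric conditional independence test for mixed data and application in causal discovery (with appendix). In: ECML PKDD (2023)
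11. Kocaoglu, M., Jaber, A., Shanmugam, K., Bareinboim, E.: Characterization and learning of causal graphs with latent variables from soft interventions. In: Advances in Neural Information Processing Systems. vol. 32 (2019)
12. Mishra, S., Mitra, U.: On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942 (2026)
13. Richardson, T.S., Evans, R.J., Robins, J.M., Shpitser, I.: Nested Markov properties for acyclic directed mixed graphs. The Annals of Statistics **51**(1), 334–361 (2023)
14. Shah, R.D., Peters, J.: The hardness of conditional independence testing and the generalised covariance measure. The Annals of Statistics **48**(3), 1514–1538 (2020)
15. Shpitser, I., Evans, R.J., Richardson, T.S.: Acyclic linear SEMs obey the nested Markov property. In: Uncertainty in Artificial Intelligence (2018)
16. Sutherland, D.J.: Conditional independence is not (quite) pointwise testable. arXiv:2609.24221 (2026)
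17. Tian, J., Pearl, J.: On the testable implications of causal models with hidden variables. In: Uncertainty in Artificial Intelligence. pp. 519–527 (2002)
18. Yu, S., Drton, M., Shojaie, A.: Directed graphical models and causal discovery for zero-inflated data. arXiv:2004.04150 (2020)
19. Zhang, J.: On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. Artificial Intelligence **172**(16–17), 1873–1896 (2008)
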